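# Optimal Power Flow Pursuit under Large Model Errors: Conditions for Anytime Safety and a Sharp Cost Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wrong the model in a voltage-feedback controller may be, if the controller must keep voltage limits at all times while pursuing an AC optimal power flow (OPF) solution. We first treat upper voltage limits and inverter sets such as those of photovoltaic plants. The true Jacobian is nonnegative, and a constant model overestimates each entry by a factor of at most $\kappa$, which may be arbitrarily large. We prove that a sampled safe gradient flow with an explicit back-off stays safe from every safe initial point, provided the tightened problem is feasible. For diagonal quadratic costs, its average cost is at most $(\kappa+1)^2/(4\kappa)$ times the *global* optimum of the tightened problem, up to explicit step-size, transient and drift terms. This constant is sharp. We then treat both voltage limits on radial feeders with a common R/X ratio, operated at voltage-stable points and controlled along the impedance angle. There, a continuous-time barrier controller that knows only the topology keeps all limits under unknown, smoothly varying loads whenever they are strictly feasible. For other R/X ratios, the same holds for reactive power control at light loading, given a feasibility margin.

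## I. Introduction

Feedback optimization controls distributed energy resources (DERs) using voltage measurements in place of load data. It still needs the sensitivities of the voltages to the setpoints. These depend on the unmeasured loads and on poorly known impedances, so implementations use a constant estimate. In practice the estimate can be very poor. In the experiment of [2], an all-ones matrix restored the voltages at a cost within 12% of the optimum.

Colot, Chen, Cornélusse, Cortés and Dall'Anese [1] ask for a controller of this kind that pursues the AC OPF solution and never violates a voltage limit. Their feedback-based safe gradient flow (SGF) does this locally, for fixed loads, if the Jacobian is exact. With an inexact Jacobian, their stability theorem needs small errors, a start near a regular local minimizer, and constraint qualifications. Their bound on voltage violations includes twice the linearization error, however the controller is tuned. We seek guarantees that are global and allow large errors.

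*Prior work*. The SGF was introduced in [3], and a closely related sampled controller in [4]. Both analyses use exact derivatives, and [5] adds plant dynamics. Primal-dual pursuit [6] permits violations. For inexact Jacobians, [7] certifies convergence by matrix inequalities, but for penalized voltage limits and a strongly monotone closed loop. The method of [8] stays feasible under bounded gradient errors. It treats a static problem, uses a line search on exact constraint values, and certifies approximate stationarity. Sensitivities can also be learned, using persistent excitation [9] or allowing finitely many violations on a linear model [10]. To our knowledge, no earlier result combines hard voltage limits, large Jacobian errors, and a comparison with the global AC optimum.

*Contributions*.

*(c1)* For upper limits, inverter sets closed under entrywise minima, and nonnegative sensitivities known within a factor $\kappa$, we prove global safety of the sampled SGF under drifting loads. The required back-off, which must leave the problem feasible, can be tuned down to the measurement error by sampling faster.

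*(c2)* In the same setting, we bound the average cost against the global optimum of the tightened problem. Up to explicit additive terms, the factor is $(\kappa+1)^2/(4\kappa)$ for diagonal quadratic costs and $\kappa$ for nonnegative separable convex costs. Both factors are sharp. We also bound $\kappa$ for moderately loaded radial feeders, independently of their size.

*(c3)* For both limits, we prove that the topology alone suffices for anytime safety of a barrier controller on radial feeders. With a common R/X ratio and control along the impedance angle, this holds throughout the voltage-stable region whenever the limits are strictly feasible. With other R/X ratios, it holds for reactive control under a sign condition and a feasibility margin.

Several ideas are borrowed. The cost proof uses the telescoping argument of online gradient descent [11]. Bounding average cost without proving convergence follows [12]. The constant is that of Kantorovich's inequality, and it also arises in games with misperceived costs [13]. Hiding a random instance in bounded noise follows [14]. The barrier controller is a form of funnel control [15], and its analysis adapts the completely-S condition for oblique reflection [16]. The main new steps are Lemma III.2 and the derivation of that condition from the feeder topology.

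## II. Problem formulation

*Notation*. Inequalities between vectors or matrices are entrywise. The entrywise minimum is $u\wedge y$, and $z_\pm:=\max\{\pm z,0\}$. The Euclidean norm is $\|\cdot\|$, $\mathrm j$ is the imaginary unit, and $(\cdot)^*$ denotes conjugation.

### A. Distribution system model

Node $0$ is the substation, with fixed voltage $v_0$ of magnitude $V_0$. The voltages $v$ and net injections $s$ at the other nodes $\mathcal N$ satisfy
$$s=\mathrm{diag}(v)(\bar y^*v_0^*+Y^*v^*),\tag{1}$$
where $\bar y$ and $Y$ are blocks of the admittance matrix. The vector $u\in\mathcal U\subset\mathbb R^n$ collects the DER setpoints. As in [1], a solution branch of (1) is assumed to define a continuously differentiable map $H_t$ from $\mathcal U$ to the voltage magnitudes at the monitored nodes $\mathcal M$. This map depends on the loads at step $t$ and is unknown.

**Assumption 1** (*Inverter sets*). $\mathcal U$ is compact and convex, and $u\wedge y\in\mathcal U$ for all $u,y\in\mathcal U$. The available setpoints are $\mathcal U_t=\{u\in\mathcal U:u\le\bar u_t\}$, where $u\wedge\bar u_t\in\mathcal U$ for all $u\in\mathcal U$. □

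Boxes qualify. So do products of the photovoltaic sets $\{p\ge0,\ |q|\le0.44\bar s,\ p^2+q^2\le\bar s^2\}$ of [1], with caps $p\le p_{\max,t}$, because lowering $p$ toward zero never leaves such a set.

**Assumption 2** (*Jacobian errors*). For a known matrix $\hat J\ge0$ and some $\kappa\ge1$,
$$\kappa^{-1}\hat J\le J_{H_t}(u)\le\hat J\qquad\text{for all }u\in\mathcal U\text{ and all }t.\tag{2}$$
□

If all sensitivities are positive and the loads range over a compact set, then *every* positive matrix satisfies (2) after scaling, for some $\kappa$. Nonnegativity is a real restriction, since it can fail under strong reverse flow [17].

**Assumption 3** (*Measurement errors and drift*). The measurements satisfy $\|\tilde\nu_t-H_t(u_t)\|_\infty\le E$, and $H_{t+1}\le H_t+\sigma\mathbf 1$ on $\mathcal U$, where $E,\sigma\ge0$. □

### B. OPF for voltage regulation

We begin with overvoltage, the regime simulated in [1]. For a margin $\gamma\ge0$, consider the generally nonconvex problem
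$$\min_{u\in\mathcal F_t(\gamma)}C(u),\qquad \mathcal F_t(\gamma):=\{u\in\mathcal U_t:H_t(u)\le(\bar V-\gamma)\mathbf 1\}.\tag{3}$$
Here $C(u)=\sum_kc_k(u_k)$, with each $c_k$ nonnegative, convex and continuously differentiable. The cost simulated in [1] has the diagonal quadratic form
$$C(u)=\tfrac12\sum_ka_k(u_k-u_k^\circ)^2,\qquad a_k>0.\tag{4}$$
Let $D$ be the diameter of $\mathcal U$, let $\ell_C:=\max_{\mathcal U}\|\nabla C\|$, and let $\ell_J$ be the largest norm of a row of $\hat J$. Lower limits are added in Section III-D.

**Problem 1.** Using voltage measurements and a constant model whose error need not be small, keep the voltage limits at all times, and find the best cost guarantee relative to the global optimum. □

## III. Safe OPF pursuit

### A. Feedback-based online algorithm

Fix $\beta>0$, $\tau\in(0,1]$ and a back-off $b\ge0$. Starting from any $u_0\in\mathcal U_0$, iterate
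$$\begin{aligned}\mathcal K_t&:=\{w\in\mathcal U_t:\ \tilde\nu_t+\hat J(w-u_t)\le(\bar V-b)\mathbf 1\},\\ w_t&:=\arg\min_{w\in\mathcal K_t}\|w-u_t+\beta^{-1}\nabla C(u_t)\|^2,\\ u_{t+1}&:=\big(u_t+\tau(w_t-u_t)\big)\wedge\bar u_{t+1}.\end{aligned}\tag{5}$$
This is the forward Euler form of the SGF of [1] for problem (3), with gain $\eta$ and sampling period $\tau/(\eta\beta)$. We have added the back-off, and we impose the inverter limits exactly.

### B. Remarks on the linear model

Consider a radial feeder without shunts, with line impedances $z_e=r_e+\mathrm jx_e$. Let $Z_{ik}=R_{ik}+\mathrm jX_{ik}$ be the sum of $z_e$ over the lines shared by the paths from $0$ to $i$ and to $k$. Let $\zeta_{ik}$ be the corresponding sum of $|z_e|$.

**Lemma III.1** (*Entrywise accuracy*). Suppose that $r_e,x_e\ge\varrho|z_e|$ with $\varrho>0$, that any two voltage angles differ by at most $\vartheta$, and that $\max_i\sum_m\zeta_{im}|s_m|/|v_m|^2\le\delta<1/2$. Set $\varepsilon:=\varrho^{-1}\big(\vartheta+\frac{2\delta}{1-2\delta}\big)$. Then
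$$\Big||v_k|\frac{\partial|v_i|}{\partial p_k}-R_{ik}\Big|\le\varepsilon R_{ik},\qquad \Big||v_k|\frac{\partial|v_i|}{\partial q_k}-X_{ik}\Big|\le\varepsilon X_{ik}.$$
□

The proof is in Appendix A. Suppose these hypotheses hold for all setpoints and loads, with $\varepsilon<1$ and voltage magnitudes in $[\nu_{\min},\nu_{\max}]$. If each $r_e$ and $x_e$ is known within a factor $\chi$, then the suitably scaled linear model satisfies (2) with
$$\kappa=\chi^2\,\frac{1+\varepsilon}{1-\varepsilon}\,\frac{\nu_{\max}}{\nu_{\min}}.$$
The number of nodes does not appear.

### C. Stability analysis and constraint satisfaction guarantees

A truly feasible point need not belong to $\mathcal K_t$, so the projection in (5) can increase the Euclidean distance to it. We therefore measure distance by the asymmetric function
$$\Phi(z):=\tfrac12\|z_+\|^2+\tfrac1{2\kappa}\|z_-\|^2,\qquad\nabla\Phi(z)=z_+-\kappa^{-1}z_-.$$

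**Lemma III.2** (*Test point*). Let Assumptions 1–2 hold, and take $u\in\mathcal U$ and $y\in\mathcal U_t$. Then $\hat y:=u-\nabla\Phi(u-y)$ belongs to $\mathcal U_t$, and
$$H_t(u)+\hat J(\hat y-u)\le H_t(y).\tag{6}$$
□

Thus the wrong model always admits a gradient step of $\Phi$ toward any truly feasible point. Define
$$b_0:=E+\frac{(\kappa-1)\ell_J\ell_C}{\beta}+\frac{\kappa\sigma}{\tau},\qquad K:=\begin{cases}\dfrac{(\kappa+1)^2}{4\kappa}&\text{for costs (4)},\\[2mm] \kappa&\text{otherwise}.\end{cases}$$

**Theorem III.3** (*Global safety and cost*). Let Assumptions 1–3 hold, and let $\mathcal F_t(b+E)$ be nonempty for all $t$. Then (5) is well defined, and the following hold.

(i) For each $i\in\mathcal M$, the excess $e_t:=H_{t,i}(u_t)-\bar V$ satisfies
$$e_{t+1}\le\Big(1-\frac\tau\kappa\Big)e_t-\frac\tau\kappa(b-b_0).$$
Hence, if $b\ge b_0$, an upper limit that holds once holds at all later steps, and any initial violation decays geometrically.

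(ii) Take any $T\ge1$ and any points $y_t\in\mathcal F_t(b+E)$, and set $P_T:=\sum_{t=0}^{T-2}\|y_{t+1}-y_t\|$. Then
$$\frac1T\sum_{t=0}^{T-1}C(u_t)\le\frac KT\sum_{t=0}^{T-1}C(y_t)+\frac{\kappa\ell_C^2}{2\beta}+\frac{\kappa\beta D(D+2P_T)}{2\tau T}.\tag{7}$$
△

The lemma and the theorem are proved in Appendix B. The points $y_t$ may be global minimizers of (3) with $\gamma=b+E$. The theorem needs no constraint qualification, no second-order condition, and no radiality.

Suppose that the loads are Lipschitz in time, and let $\beta$ grow with $\eta$ and $\tau$ fixed. Then $\sigma=O(1/\beta)$, so $b_0=E+O(1/\beta)$. For fixed loads and a constant $y_t$, the last term of (7) vanishes as $T\to\infty$. The lasting effect of the model error is then the factor $K$.

For upper limits, we also obtain a global counterpart of the stability theorem in [1].

**Corollary III.4** (*Practical global exponential stability*). In Theorem III.3, let $H_t$ and $\mathcal U_t$ be constant, let $b\ge b_0$, and let $u_0\in\mathcal F(0)$. Let $C$ have the form (4), with $\mu:=\min_ka_k\le2\beta/\tau$. Let $u^\star$ minimize $C$ over $\mathcal F(b+E)$, and set $\Delta:=C(u^\star)-\min_{\mathcal F(0)}C$. Then
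$$\|u_t-u^\star\|^2\le\kappa\Big(1-\frac{\tau\mu}{2\beta}\Big)^t\|u_0-u^\star\|^2+\frac{4(\kappa-1)^2\|\nabla C(u^\star)\|^2}{\kappa\mu^2}+\frac{4\Delta}{\mu}+\frac{2\kappa\ell_C^2}{\beta\mu}.$$
△

Under Assumptions 1–3, the factor $K$ cannot be lowered, even by a controller that probes the network for a time subexponential in $n$.

**Theorem III.5** (*Sharpness*). Fix $\kappa>1$ and $\epsilon>0$. Let $\mathcal U_t=[0,1]^n$ and $\hat J=\mathbf 1^\top/n$. Let $C(u)$ be either $\|\mathbf 1-u\|^2/n$ or $\mathbf 1^\top(\mathbf 1-u)/n$, with the corresponding $K$. There is $E_0>0$, independent of $n$, with the following property.

For each $E\in(0,E_0]$, there are a random, time-invariant affine map $H$ satisfying (2) and a rule for generating measurement errors of size at most $E$. Against them, for any causal and possibly randomized controller, with probability at least $1-(2T+1)e^{-2nE^2}$, the set $\mathcal F(E_0)$ is nonempty and every $t<T$ satisfies
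$$H(u_t)>\bar V+E_0\qquad\text{or}\qquad C(u_t)\ge(K-\epsilon)\min_{\mathcal F(E_0)}C.$$
△

The proof is in Appendix C. On these instances, taking $\beta$ proportional to $1/n$ makes all bounds in Theorem III.3 independent of $n$. With $E=E_0/3$ and $n\beta$ large, we have $b_0+E\le E_0$, so the two theorems apply to the same benchmark.

### D. Extension to both voltage limits

When upper and lower limits bind together, entrywise accuracy is no longer enough. If two rows of $\hat J$ are equal, the model sees no way to lower one voltage while raising the other. Yet the true rows may be independent, for any $\kappa>1$. What matters now is the signs of the minors of the Jacobian.

For the rest of this section, the feeder is radial and has no shunts. A *tree matrix* is a symmetric positive definite matrix, indexed by $\mathcal N$, whose off-diagonal entries are negative on lines and zero elsewhere. The next fact follows from the classical path expansion of minors; compare [18].

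**Lemma III.6** (*Signs of minors*). Each minor of $L^{-1}$ has the same sign (positive, negative or zero) for all tree matrices $L$ of a given feeder. □

Time is now continuous. DER $k$, at node $m(k)$, injects $u_ke^{\mathrm j\varphi}$ with $u_k\in[u_k^{\min},u_k^{\max}]$. All other injections are unknown $C^1$ functions of time. We assume that a $C^1$ solution branch of (1), with monitored magnitudes $H(u,t)$, exists for all $u$ in this box and all $t\ge0$.

**Assumption 4** (*Feeder*). One of the following cases holds for all $u$ and $t$.

*(a) Common R/X ratio.* Every line has impedance angle $\varphi$, and the branch is voltage-stable. That is, the angle differences $\theta_{ij}$ across lines lie in $(-\pi/2,\pi/2)$, and the matrix $L$ is positive definite, where $\nu_i=|v_i|$ and
$$L_{ij}=-\frac{\nu_i\nu_j}{|z_{ij}|\cos\theta_{ij}}\ \ (j\sim i),\qquad L_{ii}=\sum_{j\sim i}\frac1{|z_{ij}|}\Big(2\nu_i^2-\frac{\nu_i\nu_j}{\cos\theta_{ij}}\Big).\tag{8}$$
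The other entries are zero, and the sum includes node $0$ if it is adjacent. Set $E_L:=0$.

*(b) Arbitrary R/X ratios.* The control is reactive ($\varphi=\pi/2$), and $x_e>0$. Every nonzero minor of $J_0:=(X_{i,m(k)}/V_0)_{i\in\mathcal M,\,k}$ has the same sign in $J_H(u,t)$. Let $E_L$ bound $\|H(y,t)-H(u,t)-J_0(y-u)\|_\infty$ over all $u$, $y$ and $t$. □

Case (a) includes lossless lines with reactive control and resistive lines with active control. The matrix (8) is positive definite at no load and becomes singular at voltage collapse; see [19]. In case (b), $J_H=J_0$ at no load. The sign condition therefore holds below a loading threshold that depends only on the true feeder.

Choose *any* positive line weights, for instance all equal to one. Let $\hat J_{ik}$ be the total weight of the lines shared by the paths to $i$ and to $m(k)$.

Index the voltage and input limits by $l$. Their slacks $h_l$ are $\bar V-\nu_i$, $\nu_i-\underline V$, $u_k^{\max}-u_k$ and $u_k-u_k^{\min}$, and we assume that they are measured exactly. Their gradients according to the model, $\hat n_l$, are $-\hat J_i^\top$, $\hat J_i^\top$, $-\mathbf e_k$ and $\mathbf e_k$, where $\hat J_i$ is the $i$th row. For any $h_0>0$ and any continuous nominal law $f$, consider
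$$\dot u=f(t,u,\nu)+\sum_l\psi(h_l)\,\hat n_l,\qquad\psi(h):=\Big(\frac1h-\frac1{h_0}\Big)_+.\tag{9}$$
The correction acts only within $h_0$ of a limit.

**Theorem III.7** (*Safety from the topology alone*). Let Assumption 4 hold. Suppose that for each $t$ some $y$ in the interior of the box satisfies
$$\underline V+E_L<H_i(y,t)<\bar V-E_L\qquad\text{for all }i\in\mathcal M.$$
Then, for every choice of weights, $h_0$ and $f$, every maximal solution of (9) that starts with all slacks positive exists for all $t\ge0$ and keeps all slacks positive. △

The proof is in Appendix D. In case (a), the feasibility hypothesis is also necessary for the conclusion. So a controller that knew all impedances and all future loads could keep the limits strictly on exactly the same load trajectories as (9).

The cost guarantee carries over while the lower voltage limits are not engaged.

**Corollary III.8** (*Cost of the barrier controller*). In Theorem III.7, let $f=-\nabla C$ and let $\hat J$ satisfy (2). Suppose that on $[0,T]$ no monitored voltage is below $\underline V+h_0$. Let $y$ have slack at least $h_0$ at all upper voltage limits and input limits throughout $[0,T]$. Then
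$$\frac1T\int_0^TC(u)\,dt\le K\,C(y)+\frac{\kappa D^2}{2T}.$$
△

## IV. Examples

These examples are analytic; no simulations are reported.

*a) Size of the factor.* For quadratic costs, sensitivities known within $\pm20\%$ give $\kappa=1.5$ and $K<1.042$. Sensitivities known within a factor $\kappa=2$ give $K=1.125$.

*b) Multiple equilibria.* Let $\kappa>1$, $a=\kappa^{-1/2}$, $x=\mathbf 1-u\in[0,1]^2$, $C=\|x\|^2/2$ and $b=E=0$. For small $h>0$, take
$$\hat J=\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad H=(\bar V+h)\mathbf 1-\begin{bmatrix}a^2&a\\a&a^2\end{bmatrix}x.$$
The three points $x=\frac h{2a^2}(1,a)$, $\frac h{2a^2}(a,1)$ and $\frac h{a+a^2}(1,1)$ are feasible. Each is a nonnegative combination of the active rows of $\hat J$, so each is an equilibrium of (5). Theorem III.3 therefore cannot come from a contraction argument, however close $\kappa$ is to one.

*c) A ring.* Radiality cannot be dropped, even in the linear model. Take a ring of four nodes $1,2,3,4$ joined to the substation by one line, with meters at $1,3$ and DERs at $2,4$. Making lines $12$ and $34$ very short gives $\det J_H>0$. Making lines $14$ and $23$ very short gives $\det J_H<0$. For any invertible $\hat J>0$, one of these networks has $\det(J_H\hat J^\top)<0$.

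Choose constant loads such that $\nu_1=\bar V$ and $\nu_3=\underline V$ at an interior setpoint. For these two limits, the matrix $Q=(\nabla h_l^\top\hat n_{l'})$ has positive diagonal, negative off-diagonal entries, and negative determinant. Hence $c^\top Q<0$ for some $c>0$. With $f=-\nabla C$, the sum $\sum_lc_lh_l$ decreases at rate at least one once it is small. Solutions of (9) that start near this corner reach a limit in finite time.

## V. Conclusions

For upper voltage limits under Assumptions 1–3, a constant Jacobian with error factor $\kappa$ is compatible with anytime safety. For diagonal quadratic costs, its worst-case price is the factor $(\kappa+1)^2/(4\kappa)$. For both limits, the topology alone gives anytime safety on the radial feeders of Assumption 4.

We do not prove that the setpoints converge, and we do not bound the ramp rates that (9) may demand. It remains open to bound the cost when both limits bind, and to keep both limits on heavily loaded feeders with unequal R/X ratios.

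## Appendix

### A. Proof of Lemma III.1

Equation (1) reads $v_i=v_0+\sum_mZ_{im}(s_m/v_m)^*$. Differentiating with respect to $s_k$ in the direction $\xi\in\{1,\mathrm j\}$ gives
$$v_i'=Z_{ik}(\xi/v_k)^*-\sum_mZ_{im}\big(s_mv_m'/v_m^2\big)^*.\tag{10}$$
Let $B_{im}:=\zeta_{im}|s_m|/|v_m|^2$, so that $\|B\|_\infty\le\delta$. Then $|v'|\le\zeta_{\cdot k}/|v_k|+B|v'|$, and hence $|v'|\le\sum_{r\ge0}B^r\zeta_{\cdot k}/|v_k|$.

The parts of the path to $m$ that are shared with the paths to $i$ and to $k$ are nested. Thus $\min\{\zeta_{im},\zeta_{mk}\}\le\zeta_{ik}$, and
$$\zeta_{im}\zeta_{mk}\le\zeta_{ik}(\zeta_{im}+\zeta_{km}).$$
This is the "3G" inequality of potential theory, used here as in [20]. It gives $B\zeta_{\cdot k}\le2\delta\zeta_{\cdot k}$. The sum in (10) therefore has modulus at most $\frac{2\delta}{1-2\delta}\zeta_{ik}/|v_k|$.

With $\theta_i=\arg v_i$, we have $|v_i|'=\Re(e^{-\mathrm j\theta_i}v_i')$. The first term of (10) contributes $\Re(Z_{ik}\xi^*e^{\mathrm j(\theta_k-\theta_i)})$ to $|v_k||v_i|'$. This is within $\vartheta\zeta_{ik}$ of $R_{ik}$ if $\xi=1$, and of $X_{ik}$ if $\xi=\mathrm j$. The claim follows from $\varrho\zeta_{ik}\le\min\{R_{ik},X_{ik}\}$. ∎

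### B. Proofs of Lemma III.2, Theorem III.3 and Corollary III.4

*Test point.* Let $z=u-y$. Since $u-z_+=u\wedge y$ and $z_-=y-u\wedge y$,
$$\hat y=(1-\kappa^{-1})(u\wedge y)+\kappa^{-1}y\in\mathcal U_t.$$
The average $\bar J$ of the Jacobian over the segment from $u$ to $y$ satisfies (2). Hence
$$H_t(y)-H_t(u)=\bar Jz_--\bar Jz_+\ge\kappa^{-1}\hat Jz_--\hat Jz_+=\hat J(\hat y-u).$$
This proves Lemma III.2.

If $u=u_t$ and $y\in\mathcal F_t(b+E)$, the lemma gives $\hat y\in\mathcal K_t$. By induction, (5) is well defined and $u_t\in\mathcal U_t$. Write $d=w_t-u_t$ and $g=\nabla C(u_t)$. Optimality of $w_t$ gives
$$(d+g/\beta)^\top(w_t-w)\le0\qquad\text{for all }w\in\mathcal K_t.\tag{11}$$

*Safety.* Since $\hat J\ge0$, the point $u_t\wedge w_t$ lies in $\mathcal K_t$. Inserting it in (11) gives $(d+g/\beta)^\top d_+\le0$, so $\|d_+\|\le\ell_C/\beta$. The cap in (5) cannot raise a voltage. By (2) and Assumption 3,
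$$e_{t+1}\le e_t+\tau\hat J_i(d_+-\kappa^{-1}d_-)+\sigma=e_t+\frac\tau\kappa\big(\hat J_id+(\kappa-1)\hat J_id_+\big)+\sigma.$$
Since $\hat J_id\le-e_t-b+E$ and $\hat J_id_+\le\ell_J\ell_C/\beta$, part (i) follows.

*Descent.* Let $z_t=u_t-y_t$ and $G_t:=g^\top\nabla\Phi(z_t)$. Inserting the test point of $y_t$ in (11) gives
$$(d+g/\beta)^\top(d+\nabla\Phi(z_t))\le0.$$
Because $\nabla\Phi$ is 1-Lipschitz and $\tau\le1$,
$$\begin{aligned}\Phi(z_t+\tau d)&\le\Phi(z_t)+\tau d^\top\nabla\Phi(z_t)+\tfrac\tau2\|d\|^2\\&\le\Phi(z_t)-\tfrac\tau\beta G_t-\tfrac\tau2\|d\|^2-\tfrac\tau\beta g^\top d\\&\le\Phi(z_t)-\frac\tau\beta G_t+\frac{\tau\ell_C^2}{2\beta^2}.\end{aligned}\tag{12}$$
Since $y_{t+1}\le\bar u_{t+1}$, the cap moves each coordinate toward $y_{t+1}$ without passing it. Also, $\|\nabla\Phi\|\le D$ on $\mathcal U-\mathcal U$. Therefore
$$\Phi(z_{t+1})\le\Phi(z_t+\tau d)+D\|y_{t+1}-y_t\|.$$
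Summing (12), and using $\Phi\ge0$ and $\Phi(z_0)\le D^2/2$, we obtain
$$\frac1T\sum_{t=0}^{T-1}G_t\le\frac{\ell_C^2}{2\beta}+\frac{\beta D(D+2P_T)}{2\tau T}.\tag{13}$$

*Cost.* The $k$th entry of $\nabla\Phi(u-y)$ is $\omega_k(u_k-y_k)$, with $\omega_k\in\{1,\kappa^{-1}\}$. Convexity and nonnegativity give
$$c_k'(u_k)\,\omega_k(u_k-y_k)\ge\omega_k\big(c_k(u_k)-c_k(y_k)\big)\ge\kappa^{-1}c_k(u_k)-c_k(y_k).$$
For costs (4), put $x=u_k-u_k^\circ$ and $\xi=y_k-u_k^\circ$. Then
$$(\kappa+1)\omega_kx(x-\xi)-x^2+K\xi^2=\begin{cases}\kappa\big(x-\frac{\kappa+1}{2\kappa}\xi\big)^2,&\omega_k=1,\\[1mm] \kappa^{-1}\big(x-\frac{\kappa+1}2\xi\big)^2,&\omega_k=\kappa^{-1},\end{cases}$$
which is nonnegative. Summing over $k$, with weights $a_k/2$ in the quadratic case, yields
$$C(u)-K\,C(y)\le\kappa'\,\nabla C(u)^\top\nabla\Phi(u-y),\tag{14}$$
where $\kappa'=(\kappa+1)/2$ for costs (4) and $\kappa'=\kappa$ otherwise. Since $\kappa'\le\kappa$, (13) and (14) prove (7).

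*Stability.* Take $y_t=u^\star$, and write $z=z_t$ and $g^\star=\nabla C(u^\star)$. By part (i), $u_t\in\mathcal F(0)$, so
$$g^{\star\top}z+\tfrac12\sum_ka_kz_k^2=C(u_t)-C(u^\star)\ge-\Delta.$$
It follows that
$$\begin{aligned}G_t&=\sum_k\omega_ka_kz_k^2+\kappa^{-1}g^{\star\top}z+(1-\kappa^{-1})g^{\star\top}z_+\\&\ge\mu\Phi(z)-\Delta/\kappa-(1-\kappa^{-1})\|g^\star\|\|z_+\|\\&\ge\tfrac\mu2\Phi(z)-\Delta/\kappa-(1-\kappa^{-1})^2\|g^\star\|^2/\mu.\end{aligned}$$
The second line uses $\omega_k-\frac1{2\kappa}\ge\frac{\omega_k}2$. The third uses Young's inequality and $\|z_+\|^2\le2\Phi(z)$. Insert this bound in (12), iterate, and use $\|z\|^2/(2\kappa)\le\Phi(z)\le\|z\|^2/2$. This gives Corollary III.4. ∎

### C. Proof of Theorem III.5

Write $x=\mathbf 1-u$, and let $\bar x$ be the mean of its entries. Let the $\omega_k$ be independent, equal to $1$ with probability $\pi$ and to $1/\kappa$ otherwise. Let $\bar\omega$ be their expectation. For a constant $h>0$ chosen below, define
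$$H(u)=\bar V+h-\frac1n\sum_k\omega_kx_k,\qquad H^\circ(u)=\bar V+h-\bar\omega\bar x.$$
The meter reports $H^\circ(u_t)$ if this is within $E$ of $H(u_t)$, and reports $H(u_t)$ otherwise.

Fix the controller's random choices. The inputs it would produce if it always received $H^\circ$ do not depend on $\omega$. By Hoeffding's inequality, $|H-H^\circ|\le E$ at the first $T$ of them, except with probability $2Te^{-2nE^2}$. On this event they are, by induction, the actual inputs. Then $H(u_t)\le\bar V+E_0$ implies
$$\bar x_t\ge(h-2E_0)/\bar\omega.$$

*Quadratic cost.* Take $\pi=1/(\kappa+1)$ and $h=1/(2\kappa)$. Then $\bar\omega=2/(\kappa+1)$ and $\mathbb E\,\omega_k^2=1/\kappa$. Except with probability $e^{-2nE^2}$, we have $S:=\|\omega\|^2/n\ge1/\kappa-E_0$. For small $E_0$, the point $x=(h+E_0)\omega/S$ then gives an element of $\mathcal F(E_0)$ with cost $(h+E_0)^2/S$. Since $C(u_t)\ge\bar x_t^2$, the cost ratio is at least
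$$\frac{(h-2E_0)^2(1/\kappa-E_0)}{\bar\omega^2(h+E_0)^2}.$$
This tends to $(\kappa+1)^2/(4\kappa)$ as $E_0\to0$.

*Linear cost.* Take $\pi>0$ so small that $1/\bar\omega>\kappa-\epsilon/2$, and let $h=\pi/2$. Except with probability $e^{-2nE^2}$, a fraction at least $\pi-E_0$ of the $\omega_k$ equal one. For small $E_0$, curtailing only those inputs gives an element of $\mathcal F(E_0)$ with cost $h+E_0$. The ratio is at least $(h-2E_0)/(\bar\omega(h+E_0))$, which tends to $1/\bar\omega$. ∎

### D. Proofs of Lemma III.6, Theorem III.7 and Corollary III.8

*Signs of minors.* By Jacobi's identity, the minor of $L^{-1}$ with rows $A$ and columns $B$ is $\pm\det L_{B^c,A^c}/\det L$, with a sign fixed by $A$ and $B$. Each nonzero term of $\det L_{B^c,A^c}$ corresponds to a bijection $B^c\to A^c$. Its arcs form vertex-disjoint paths from $A\setminus B$ to $B\setminus A$ that avoid $A\cap B$, together with a permutation of the set $S$ of remaining nodes outside $A\cap B$.

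These paths use each line at most once. Whether they use a line, and in which direction, is fixed by the numbers of path starts and ends below that line. So the path system is unique if it exists. If it does not exist, the minor vanishes for every $L$. Otherwise,
$$\det L_{B^c,A^c}=\pm\det L_{S,S}\prod_{\text{path arcs }ij}L_{ij},$$
with a sign independent of $L$. Since $\det L_{S,S}>0$ and each $L_{ij}<0$, Lemma III.6 follows.

We turn to Theorem III.7. The matrix of shared path weights is the inverse of the Laplacian with reciprocal weights, with node $0$ removed. That Laplacian is a tree matrix, so the lemma applies to $\hat J$ and to $J_0$.

Fix $(u^\star,T)$ at which all slacks are nonnegative and the set $I$ of zero slacks is nonempty. Let $y$ be the strictly feasible point at time $T$. Let $n_l$ denote the true gradient of $h_l$ at $(u^\star,T)$.

*Step 1: a comparison matrix.* We show two facts:

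1. Every nonzero minor of $\hat J$ has the same sign in $J_H$.
2. There is a matrix $\bar J$, all of whose minors have the same signs as those of $\hat J$, such that the slack gradients $\bar n_l$ built from $\bar J$ satisfy $\bar n_l^\top(y-u^\star)>0$ for all $l\in I$.

In case (b), the first fact follows from the assumption and the lemma. The second holds with $\bar J=J_0$, by the definition of $E_L$.

In case (a), we use the reduction of [19]. Equation (1) becomes
$$e^{-\mathrm j\varphi}s_i=\sum_{j\sim i}\frac{\nu_i^2-\nu_i\nu_je^{\mathrm j\theta_{ij}}}{|z_{ij}|}.$$
The imaginary parts on the left do not depend on $u$. On a tree, they determine the numbers $\alpha_{ij}:=\nu_i\nu_j\sin\theta_{ij}$. With $\rho=\ln\nu$, the real parts are
$$F_i(\rho)=\sum_{j\sim i}\frac{e^{2\rho_i}-\sqrt{e^{2\rho_i+2\rho_j}-\alpha_{ij}^2}}{|z_{ij}|}.$$
The Jacobian of $F$ is the matrix $L(\rho)$ in (8). So $(J_H)_{ik}=\nu_i(L^{-1})_{i,m(k)}$, and the lemma gives the first fact.

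Next, the set of $\rho$ with $L(\rho)\succ0$ is convex. Since the off-diagonal entries are nonpositive, $L\succ0$ holds exactly when, for all nonzero $x\ge0$ (with $x_0:=0$),
$$(x/\nu)^\top L\,(x/\nu)=\sum_{i\in\mathcal N}\sum_{j\sim i}\frac1{|z_{ij}|}\Big(2x_i^2-\frac{x_i^2e^{\rho_j-\rho_i}+x_ix_j}{\cos\theta_{ij}}\Big)>0.$$
Here $1/\cos\theta_{ij}=(1-\alpha_{ij}^2e^{-2\rho_i-2\rho_j})^{-1/2}$ expands as a nonnegative combination of exponentials of affine functions of $\rho$. The displayed form is therefore concave in $\rho$ on the convex domain where $\nu_i\nu_j>|\alpha_{ij}|$ for every line. This proves convexity.

Let $\rho^\star$ and $\rho^y$ correspond to $u^\star$ and $y$ at time $T$. By convexity, the average $\bar L$ of $L$ over the segment between them is a tree matrix. It satisfies $\bar L(\rho^y-\rho^\star)=F(\rho^y)-F(\rho^\star)$. With $\bar J_{ik}:=(\bar L^{-1})_{i,m(k)}$, we get $\bar J_i(y-u^\star)=\rho_i^y-\rho_i^\star$. Strict feasibility of $y$ gives the second fact.

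The active slack gradients are signed rows of the Jacobian stacked on the identity matrix. The sign relations between minors therefore carry over to the matrices with rows $n_l$, $\hat n_l$ and $\bar n_l$.

*Step 2: the corrections cannot cancel.* Suppose that $\sum_{l\in I}\lambda_l\hat n_l=0$ with $\lambda\ge0$ nonzero and of minimal support $I'$. This dependency is unique on $I'$ up to scale, since a second one could be used to shrink the support. So these vectors have rank $|I'|-1$. By Cramer's rule, the $\lambda_l$ are proportional to alternately signed minors of order $|I'|-1$ in a fixed set of columns.

The vectors $\bar n_l$ have minors of the same signs, including the zero minors. They therefore also have a dependency on $I'$ with positive coefficients. Its inner product with $y-u^\star$ contradicts Step 1.

*Step 3: every correction improves some active slack.* Suppose that $d=\sum_{l\in I}\lambda_l\hat n_l$, with $\lambda\ge0$ nonzero, satisfies $n_l^\top d\le0$ for all $l\in I$. By Step 2, $d\ne0$. By Carathéodory's theorem, we may assume that the $\hat n_l$ are linearly independent on the support $I'$ of $\lambda$.

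Let $Q=(n_l^\top\hat n_{l'})_{l,l'\in I'}$. By the Cauchy–Binet formula, each principal minor of $Q$ is a sum of products of a true minor and the corresponding model minor. By Step 1, these products are nonnegative. By independence, at least one is positive.

Our supposition gives $(Q+\Lambda)\lambda_{I'}=0$ for some diagonal $\Lambda\ge0$. But expanding $\det(Q+\Lambda)$ in the principal minors of $Q$ shows that it is positive. This is a contradiction.

Ville's theorem of the alternative states that, for a matrix $M$, either $M\lambda\le0$ for some nonzero $\lambda\ge0$, or $c^\top M>0$ for some $c\ge0$. After scaling, we obtain $c\ge0$ with
$$\sum_{l\in I}c_l\,n_l^\top\hat n_{l'}\ge2\qquad\text{for all }l'\in I.\tag{15}$$

*Step 4: no limit is reached.* Suppose that a maximal solution with positive slacks ends at a finite time $T$. Then there are times $t_r\uparrow T$ with $u(t_r)\to u^\star$, where $(u^\star,T)$ has a zero slack. Take $I$ and $c$ as above, and set
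$$W:=\sum_{l\in I}c_lh_l,\qquad\Psi:=\sum_{l\in I}\psi(h_l).$$
Along the solution $W\ge0$, and $W(t_r)\to0$.

Consider the region $\|u-u^\star\|\le\epsilon$, $T-\epsilon\le t<T$, for small $\epsilon\in(0,T)$. There, $f$, $\partial h_l/\partial t$ and the barrier terms with $l\notin I$ are bounded. By (15) and continuity, there is a constant $\Gamma\ge1$ such that
$$\dot W\ge\Psi-\Gamma,\qquad\|\dot u\|\le\Gamma(1+\Psi).$$
Shrink $\epsilon$ so that $\Psi\ge2\Gamma+1$ whenever the solution is in the region. Then $\dot W\ge(1+\Psi)/2$, and so $\dot W\ge1/2$ and $\dot W\ge\|\dot u\|/(2\Gamma)$.

For large $r$, both $\|u(t_r)-u^\star\|$ and $T-t_r$ are below $\epsilon/2$. Follow the solution backward from $t_r$ until it meets the boundary of the region. Along this piece, either the elapsed time or the distance travelled is at least $\epsilon/2$. Hence $W(t_r)\ge\epsilon/(4\Gamma)$. This contradicts $W(t_r)\to0$ and proves Theorem III.7.

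*Cost of the barrier controller.* If $\psi(h_l)>0$ for the upper voltage limit at node $i$, then (6) gives
$$\hat n_l^\top\nabla\Phi(u-y)\le H_i(y,t)-H_i(u,t)\le0.$$
If $\psi(h_l)>0$ for an input limit, then $u_k$ is closer to that limit than $y_k$ is, so again $\hat n_l^\top\nabla\Phi(u-y)\le0$. The lower voltage terms vanish by hypothesis. Thus
$$\frac d{dt}\Phi(u-y)\le-\nabla C(u)^\top\nabla\Phi(u-y).$$
Integrating and applying (14) proves Corollary III.8. ∎
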